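# Fixed KKT Multipliers and Smooth Scalarization in Generic Multiobjective Programming: the Threshold is Five Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bigi and Castellani used the uniqueness of KKT multipliers to obtain a second order necessary condition in which one fixed multiplier serves all directions. Uniqueness can fail in a way that no small perturbation removes, and we determine exactly when fixed multipliers survive. For smooth programs with $\ell$ objectives and linearly independent active constraint gradients, we prove that three statements are equivalent. First, the feasible set has no face of dimension between $4$ and $2\ell-8$. Second, after almost every linear perturbation of any objectives, every local vector minimum point has a fixed multiplier. Third, after almost every polynomial perturbation of degree $2\ell+1$, every such point locally minimizes a nondecreasing $C^1$ function of the objectives with nonzero gradient. Thus both properties are generic for $\ell\le5$, whatever the number of variables and constraints, while for each $\ell\ge6$ both fail on an open set of problems. Generically, two multipliers suffice for six objectives; from seven on, there is no bound in terms of $\ell$.

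**Keywords:** Multiobjective programming; second order optimality conditions; scalarization; genericity.

## 1 Introduction

We study the multiobjective program

$$\min{}_{\operatorname{int}\mathbb R^\ell_+} f(x)\quad\text{subject to}\quad x\in X:=\{x\in\mathbb R^n:\ g(x)\le0,\ h(x)=0\},\tag{1}$$

where $f$, $g$, $h$ are $C^\infty$ maps into $\mathbb R^\ell$, $\mathbb R^m$, $\mathbb R^p$. Inequalities between vectors are componentwise. We put $K:=\{1,\dots,\ell\}$ and write $I(x)$ for the set of active inequality constraints. A point $\bar x\in X$ is a *local vector minimum point* if no feasible $x$ near $\bar x$ has $f(x)<f(\bar x)$. It is *strict* if no feasible $x\ne\bar x$ near $\bar x$ has $f(x)\le f(\bar x)$.

Throughout the paper we assume

$(LICQ)$ at every point of $X$, the gradients of the equality constraints and of the active inequality constraints are linearly independent.

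By Sard's theorem, almost every shift of the right-hand sides achieves this. The nonempty sets $X_A:=\{x\in X: I(x)=A\}$ are then manifolds, called the *faces* of $X$. The face through $x$ has dimension $s(x):=n-p-|I(x)|$.

Let $M(\bar x)$ be the polytope of KKT multipliers, that is, of the vectors $y=(\theta,\lambda,\mu)$ such that

$$\nabla(\theta\cdot f+\lambda\cdot g+\mu\cdot h)(\bar x)=0,\qquad \lambda\cdot g(\bar x)=0,\qquad \theta\ge0,\quad\lambda\ge0,\quad\sum_{k\in K}\theta_k=1.$$

The point $\bar x$ is *stationary* if $M(\bar x)\neq\emptyset$. The cone of critical directions and the Hessian of the Lagrangian are

$$C(\bar x):=\{v:\ \nabla f(\bar x)v\le0,\ \nabla g_{I(\bar x)}(\bar x)v\le0,\ \nabla h(\bar x)v=0\},$$

$$H(y,v):=\nabla^2(\theta\cdot f+\lambda\cdot g+\mu\cdot h)(\bar x)(v,v).$$

It is known (see [6]) that a local vector minimum point is stationary and satisfies

$$\max_{y\in M(\bar x)}H(y,v)\ge0,\qquad v\in C(\bar x).\tag{2}$$

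The multiplier in (2) may change with $v$. Extending Kyparisis' theorem [11], Bigi and Castellani [7] showed that $M(\bar x)$ is a singleton exactly when their regularity condition $(SMFRC)$ holds, and deduced that one multiplier then serves all directions. They also gave an example in which the minimum point cannot be recovered by a weighted sum of the objectives. This raises two questions. Can one count on a single multiplier when uniqueness fails? Can one count on some smooth replacement for the weighted sum?

**Definition 1.1** At a local vector minimum point, $\kappa(\bar x)$ is the least cardinality of a subset of $M(\bar x)$ that can replace $M(\bar x)$ in (2). A multiplier $y$ is *fixed* if $H(y,\cdot)\ge0$ on $C(\bar x)$.

**Definition 1.2** A point $\bar x\in X$ is *smoothly scalarizable* if it is a local minimum point of $u\circ f$ on $X$ for some $C^1$ function $u:\mathbb R^\ell\to\mathbb R$, nondecreasing in each variable, with $\nabla u(f(\bar x))\ne0$.

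The last requirement says that $u$ assigns trade-off rates at $f(\bar x)$. Without it, $u$ could be constant.

**Definition 1.3** Given $X$ and $\ell$, a property holds *generically from degree $D$* if, for every smooth $f$ and every $D'\ge D$, it holds for the objectives $f+P$ for Lebesgue almost every polynomial map $P$ of degree at most $D'$.

In scalar programming, multipliers are generically unique, as in the theorem of Spingarn and Rockafellar [18]. In degenerate scalar programs a fixed multiplier may not exist [2, 3]. It does exist under various rank and complementarity assumptions at the point; see [1, 4, 5, 14].

With several objectives, uniqueness is generic for unconstrained problems with $n\ge2\ell-3$; this is the range of Smale's rank assumption [17] (see also [9]). It is not generic in general, already for $\ell=3$ and $n=2$ (Remark 4.1). Second order conditions for Pareto optima were studied in [8, 19], and Wan [20] stratified the local Pareto sets of generic problems. Transformations of the objectives that make further points attainable by weighted sums are studied, under additional assumptions, in [12, 15]. To our knowledge, none of these works decides when the two properties above hold at *every* minimum point of a generic problem. We show that both have the same answer.

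**Theorem 1.1** *Let $X$ satisfy $(LICQ)$ and let $\ell\ge1$. The following statements are equivalent.*

*(a) $X$ has no face whose dimension $s$ satisfies $4\le s\le2\ell-8$.*

*(b) Generically from degree $1$, every local vector minimum point has a fixed multiplier.*

*(c) Generically from degree $2\ell+1$, every local vector minimum point is smoothly scalarizable.*

*If (a) fails, there is a nonempty $C^2$-open set of objectives, each having a strict local vector minimum point that has no fixed multiplier and is not smoothly scalarizable.*

Statement (a) is automatic for $\ell\le5$. For $X=\mathbb R^n$ it says that $n\le3$ or $n\ge2\ell-7$. Beyond five objectives, the number of multipliers needed becomes unbounded after one intermediate step.

**Theorem 1.2** *Let $\kappa_\ell$ be the least number such that, for every $n$ and every $X$ satisfying $(LICQ)$, generically from degree $1$ all local vector minimum points satisfy $\kappa(\bar x)\le\kappa_\ell$. Then*

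$$\kappa_\ell=1\ \text{ for }\ell\le5,\qquad\kappa_6=2,\qquad\kappa_\ell=\infty\ \text{ for }\ell\ge7.$$

*The lower bounds hold on $C^2$-open sets of objectives.*

## 2 Multipliers of generic programs

Near $X$ the set $\{h=0\}$ is a manifold, which we cover by countably many charts. In a chart $h$ disappears: $\mu$ is determined by $(\theta,\lambda)$, and $H(y,\cdot)$ is the Hessian of the restriction of $\theta\cdot f+\lambda\cdot g$ at a critical point. We therefore write the proofs for $p=0$.

We use only two properties of polynomials, and both pass to the charts. Those of degree at most $D$ realize any Taylor expansion of order $D$ at one point. Those of degree at most $2\nu+1$ realize any values and gradients at $\nu+1$ distinct points.

We also use the parametric transversality theorem [10]. If $\Phi(x,P)$ is a smooth submersion and $\Sigma$ is a submanifold of its target, then for almost every $P$ the set $\{x:\Phi(x,P)\in\Sigma\}$ is a manifold with the same codimension as $\Sigma$. In particular, it is empty if this codimension exceeds the dimension of the $x$-space.

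Given $\bar x\in X$, let $s:=s(\bar x)$, let $N$ be the disjoint union of $K$ and $I(\bar x)$, and put

$$G:=(f-f(\bar x),\,g_{I(\bar x)}).$$

We regard $M=M(\bar x)$ as a subset of $\mathbb R^N$, and $\mathbb R^S$ as a subspace of $\mathbb R^N$ for $S\subseteq N$. For any such $S$, let

$$W_S:=\{y\in\mathbb R^S:\ \nabla(y\cdot G)(\bar x)=0\},\qquad V_S:=\ker\nabla G_S(\bar x),$$

$$r:=\dim W_S,\qquad c:=\dim V_S,\qquad z:=|N\setminus S|,\qquad e:=s-rc.$$

The rank of $\nabla G_S(\bar x)$ is both $n-c$ and $|S|-r$. Hence $s=\ell-r+c-z$, which can be rewritten in two ways:

$$(r-1)(c+1)+z+e=\ell-1,\tag{3}$$

$$2\ell-s=e+(r-2)(c+2)+2z+4.\tag{4}$$

By $(LICQ)$ there is a set $B$ with $S\cap I(\bar x)\subseteq B\subseteq S$ whose gradients form a basis for the span of the gradients indexed by $S$. Then $R:=S\setminus B$ consists of $r$ objectives, and $y\mapsto y_R$ is an isomorphism of $W_S$ onto $\mathbb R^R$. Complete $\eta:=G_B$ to local coordinates $(\eta,t)$, choosing $t_1,\dots,t_c$ among the functions $x_i-\bar x_i$ and $G_a$, $a\notin S$. This identifies $V_S$ with the $t$-space $\mathbb R^c$. The *reduced map* is

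$$\varphi(t):=G_R(0,t)=Q(t)+T(t)+O(|t|^4),$$

where $Q$ is quadratic and $T$ is cubic. There is no linear term, because the gradients of $G_R$ at $\bar x$ are combinations of those of $\eta$. For $y\in W_S$, the function $y\cdot G$ is critical at $\bar x$ and equals $y\cdot\varphi$ on $\{\eta=0\}$. Thus $H(y,\cdot)=2\,y\cdot Q$ on $V_S$, and near $\bar x$

$$y\cdot G(\eta,t)=y\cdot\varphi(t)+o(|\eta|),\qquad|\eta|+|\varphi(t)|=O(|G_S(\eta,t)|).\tag{5}$$

The next lemma shows that $e$ bounds the amount of degeneracy that $\varphi$ can have.

**Lemma 2.1** *(i) Generically from degree $1$, we have $e\ge0$ for all $\bar x\in X$ and $S\subseteq N$.*

*(ii) Let $r,c\ge1$ and let $\Sigma$ be a semialgebraic set of pairs $(Q,T)$ of codimension at least $k$. Generically from degree $3$, we have $e\ge k$ for all $\bar x$ and $S$ admitting a reduced map with these dimensions and with $(Q,T)\in\Sigma$.*

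**Proof.** Fix a face $X_A$ and a set $R$ of $r$ objectives. Fix also a list of $n$ functions taken among the coordinates $x_i$, the constraints and the perturbed objectives outside $R$, and designate $c$ of them as $t$. There are countably many such choices, counting the charts.

Consider the open set of pairs $(x,P)$, $x\in X_A$, for which the list is a coordinate system at $x$. Expand $f_R+P_R$ at $x$ in the variables $t$, keeping the other coordinates constant, and let $\Phi(x,P)$ collect the terms of orders $1$, $2$ and $3$. The coordinate system does not involve $P_R$. Hence $\Phi$ is affine and surjective as a function of $P_R$, and so it is a submersion.

The set $\{0\}\times\Sigma$ is a finite union of manifolds of codimension at least $rc+k$. For almost every $P$, therefore, $\Phi(\cdot,P)$ misses it unless $\dim X_A\ge rc+k$. This proves (ii). Using only the terms of order $1$ gives (i), which is trivial when $rc=0$. □

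Now let $\bar x$ be stationary. By Tucker's existence theorem [13], there are $y^0\in M$ and $v^0\in C=C(\bar x)$ such that $y^0_a-\nabla G_a(\bar x)v^0>0$ for all $a\in N$. From now on, unless stated otherwise,

$$S:=\{a:\ y^0_a>0\},\qquad Z:=N\setminus S,\qquad W:=W_S,\qquad V:=V_S.$$

Every multiplier vanishes on $Z$, and

$$M=\Big\{y\in W:\ y\ge0,\ \sum_k\theta_k=1\Big\},\qquad C=\{v\in V:\ \nabla G_Z(\bar x)v\le0\}.\tag{6}$$

Since $y^0$ and $v^0$ satisfy the inequalities indexed by $S$ and $Z$ strictly, $\dim M=r-1$ and $\dim C=c$. Thus (3) and Lemma 2.1 give the following theorem.

**Theorem 2.1** *Generically from degree $1$, every stationary point satisfies*

$$\dim M(\bar x)\,\big(\dim C(\bar x)+1\big)+z\le\ell-1,$$

*where $z$ counts the objectives and active constraints on which all multipliers vanish.*

For $\ell=1$ this gives uniqueness and strict complementarity, as in [18]. By (4), multipliers are also generically unique on faces with $s\ge2\ell-3$. On a larger range of faces only two kinds of degeneracy can occur.

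**Lemma 2.2** *Suppose that $e\ge0$, $r\ge2$, $c\ge1$ and $s\notin[4,2\ell-8]$. Then one of the following holds:*

*(I) $s\le3$, $c=1$ and $r\le3$;*

*(II) $s\ge4$, $r=2$ and $e+2z\le3$.*

*In both cases $V=C\cup(-C)$.*

**Proof.** If $s\le3$, then $rc\le3$, which gives (I). Otherwise $s\ge4$ and $2\ell-s\le7$, so (4) yields $e+(r-2)(c+2)+2z\le3$. If $r\ge3$, this forces $r=3$, $c=1$, $e=0$ and hence $s=3$, a contradiction. So (II) holds. Finally, $C$ spans $V$, and either $c=1$ or $z\le1$. □

**Theorem 2.2** *Generically from degree $1$, every local vector minimum point with $s(\bar x)\notin[4,2\ell-8]$ has a fixed multiplier. If $\ell=6$, generically from degree $1$ every local vector minimum point has $\kappa(\bar x)\le2$.*

**Proof.** If $r=1$ or $c\le1$, a fixed multiplier exists by (2). Otherwise we are in case (II), so $M$ is a segment $[y^1,y^2]$. By (2) and Lemma 2.2, $\max\{H(y^1,\cdot),H(y^2,\cdot)\}\ge0$ on $V$. Yuan's lemma [21] states that two quadratic forms with this property have a positive semidefinite convex combination, and this provides a fixed multiplier. (This use of the lemma is due to Baccari and Trad [4].)

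If $\ell=6$, then $(r-1)(c+1)\le5$ by (3). Hence either $c\le1$, or $M$ has at most two vertices. □

**Remark 2.1** By this proof, a point without a fixed multiplier has $c\ge2$, and either $r\ge3$ or else $r=2$ and $z\ge2$. Then $e\le\ell-6$ by (3). The proof of Lemma 2.1 shows that, generically from degree $1$, such points lie in a countable union of manifolds of dimension at most $\ell-6$.

## 3 Smooth scalarization

A scalarization has to control the directions in which the second order terms vanish, so Theorem 2.2 is not enough. Let $\bar x$ be a local vector minimum point. Let $\Omega$ be the cone of all $w\in\mathbb R^N$ for which there are points $x_j\to\bar x$, not necessarily feasible, and positive numbers $\delta_j\to0$ with

$$\limsup_{j\to\infty}\frac{G_a(x_j)}{\delta_j}\le w_a,\qquad a\in N.\tag{7}$$

We call $y\in M$ *supporting* if $y\cdot w\ge0$ for all $w\in\Omega$. The cone $\Omega$ need not be convex, but its convex subsets are always supported.

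**Lemma 3.1** *For every nonempty convex set $\Gamma\subseteq\Omega$ there is $y\in M$ with $y\cdot w\ge0$ for all $w\in\Gamma$.*

**Proof.** Suppose that $w+\nabla G(\bar x)v<0$ for some $w\in\Gamma$ and some $v$. With $x_j,\delta_j$ as in (7),

$$G(x_j+\delta_jv)=G(x_j)+\delta_j\nabla G(\bar x)v+o(\delta_j)<0$$

for large $j$, contradicting minimality. Hence the convex set $\Gamma+\nabla G(\bar x)\mathbb R^n$ misses the open negative orthant. Separation gives a nonzero $y\ge0$ with $\nabla(y\cdot G)(\bar x)=0$ and $y\cdot\Gamma\ge0$. By $(LICQ)$ its component $\theta$ is nonzero, so $y$ can be normalized. □

Part (i) of the next lemma adapts the usual construction of a smooth support function from a regular normal vector [16, Theorem 6.11].

**Lemma 3.2** *(i) If $\bar x$ is strict and has a supporting multiplier, then $\bar x$ is smoothly scalarizable. The function $u$ can be taken convex and additively separable, with $\bar x$ a strict local minimum point of $u\circ f$ on $X$.*

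*(ii) If $\bar x$ is smoothly scalarizable, then it has a fixed multiplier.*

**Proof.** (i) Let $(\theta,\lambda)$ be supporting, and put $F:=f-f(\bar x)$ and $\delta(x):=\max_kF_k(x)$. Take a compact neighbourhood $U$ of $\bar x$ such that $\delta>0$ on $(X\cap U)\setminus\{\bar x\}$. For $\tau>0$, let $\alpha(\tau)$ be the supremum of $0$ and of the ratios $-\theta\cdot F(x)/\delta(x)$ over $x\in X\cap U$ with $0<\delta(x)\le\tau$.

We claim that $\alpha(\tau)\to0$ as $\tau\downarrow0$. Otherwise there are $\varepsilon>0$ and $x_j\in X\cap U$ with $0<\delta_j:=\delta(x_j)\to0$ and $\theta\cdot F(x_j)\le-\varepsilon\delta_j$. By compactness $x_j\to\bar x$, and we may assume that $F_k(x_j)/\delta_j\to\xi_k\in[-\infty,1]$. Put $w_k:=\max\{\xi_k,-L\}$ for $k\in K$ and $w_i:=0$ for $i\in I(\bar x)$. Then $w\in\Omega$, and $(\theta,\lambda)\cdot w<0$ for large $L$. This contradiction proves the claim.

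Since $F$ is bounded on $U$, it follows that $\alpha$ is finite; it is also nondecreasing. Set $\gamma(\tau):=\tau+2\int_2^3\alpha(\sigma\tau)\,d\sigma$ for $\tau>0$, and $\gamma(\tau):=0$ for $\tau\le0$. Then $\gamma$ is continuous and nondecreasing. Its primitive $\beta(\tau):=\int_0^\tau\gamma$ is nonnegative, convex and $C^1$, with $\beta'(0)=0$ and

$$\beta(\tau)\ge\tfrac\tau2\,\gamma(\tfrac\tau2)>\tau\alpha(\tau),\qquad\tau>0.$$

Define $u(\xi):=\sum_k\big[\theta_k\xi_k+\beta(\xi_k-f_k(\bar x))\big]$. Then $\nabla u(f(\bar x))=\theta$, and for $x\in(X\cap U)\setminus\{\bar x\}$

$$u(f(x))-u(f(\bar x))\ge\theta\cdot F(x)+\beta(\delta(x))>0.$$

(ii) Use coordinates in which $\bar x=0$ and the active constraints are linear. Scale $u$ so that $\theta:=\nabla u(f(0))$ has sum $1$. The KKT conditions for $u\circ f$ give $\lambda$ with $y=(\theta,\lambda)\in M$. For $v\in C$ and small $\tau>0$, the point $\tau v$ is feasible and

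$$f(\tau v)\le f(0)+\tfrac{\tau^2}2\nabla^2f(0)(v,v)+o(\tau^2).$$

As $u$ is nondecreasing, $0\le u(f(\tau v))-u(f(0))\le\frac{\tau^2}2H(y,v)+o(\tau^2)$. □

We now collect the generic properties that will be needed.

**Lemma 3.3** *Generically from degree $2\ell+1$, every local vector minimum point is strict. Moreover, every reduced map with $r\ge2$ and $c\ge1$, for any $\bar x\in X$ and any $S\subseteq N$, has the following properties.*

*(P1) If $\nabla Q(v)=0$ for some $v\ne0$, then $e\ge c+1$.*

*(P2) If $r=2$, and $Q(v)=0$ and $\operatorname{rank}\nabla Q(v)\le1$ for some $v\ne0$ with $v_c=0$, then $e\ge2$.*

*(P3) If $r=2$, $c=1$ and $Q=T=0$, then $e\ge4$.*

*(P4) If $r=c=2$, and for some $v\ne0$ we have $\nabla Q(v)=0$ and $Q(\mathbb R^2)\cup\{T(v)\}$ does not span $\mathbb R^2$, then $e\ge4$.*

**Proof.** By Lemma 2.1, it suffices for (P1)–(P4) to bound the codimensions of the corresponding semialgebraic sets.

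In (P1), a given $v$ imposes $rc$ independent linear conditions, and the line through $v$ has $c-1$ parameters. The codimension is at least $rc-c+1\ge c+1$.

In (P2), there is $y\ne0$ with $\nabla(y\cdot Q)(v)=0$. This gives $c$ conditions, and $Q(v)=0$ gives one more. The lines through $v$ and $y$ have $(c-2)+1$ parameters, so the codimension is at least $2$.

Property (P3) is immediate. In (P4), the case $Q=0$ has codimension $6$. Otherwise $Q$ lies in a set of codimension at least $3$ and determines the line through $v$, and $T(v)$ must lie on the line spanned by $Q(\mathbb R^2)$. This is one more condition.

Suppose now that a local vector minimum point $\bar x$ is not strict. There are distinct feasible points $x_j\to\bar x$ with $f(x_j)\le f(\bar x)$. We may assume that they lie in one face $X_A$, of dimension $s'$, and that $E:=\{k:f_k(x_j)=f_k(\bar x)\}$ does not depend on $j$. By minimality $E\ne\emptyset$, and $f_E|_{X_A}$ is not a submersion at $x_j$ for large $j$. Put $\nu:=|E|$. We obtain distinct points $x^0,\dots,x^\nu\in X_A$ and unit vectors $\xi^0,\dots,\xi^\nu\in\mathbb R^E$ with

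$$d\big(\xi^i\cdot f_E|_{X_A}\big)(x^i)=0\quad(0\le i\le\nu),\qquad f_E(x^i)=f_E(x^0)\quad(1\le i\le\nu).$$

These are $(\nu+1)s'+\nu^2$ equations in $(\nu+1)(s'+\nu-1)=(\nu+1)s'+\nu^2-1$ unknowns. For $f+P$ they define a submersion, because $P$ can interpolate values and gradients at $\nu+1\le\ell+1$ points. Hence they have no solution for almost every $P$. □

**Theorem 3.1** *Generically from degree $2\ell+1$, every local vector minimum point with $s(\bar x)\notin[4,2\ell-8]$ is smoothly scalarizable, with $u$ convex and additively separable.*

**Proof.** Assume the conclusions of Lemma 2.1(i), Theorem 2.2 and Lemma 3.3. By Lemma 3.2 it suffices to find a supporting multiplier. If $r=1$, the unique multiplier is supporting by Lemma 3.1, so let $r\ge2$. If $Z$ consists of one index $a$, we choose $t_c:=G_a$ in the reduction. This is possible because $\nabla G_a(\bar x)v^0<0$.

*Step 1: choice of $y$.* There are three situations.

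(A) $c=0$. Take $y:=y^0$.

(B) $c\ge1$ and $\nabla Q(v)\ne0$ for all $v\ne0$. Let $y$ be a fixed multiplier. By Lemma 2.2, $y\cdot Q\ge0$ on $\mathbb R^c$.

(C) $\nabla Q(v)=0$ for some $v\ne0$. By (P1), $e\ge c+1\ge2$, so $s\ge4$. Case (II) then gives $r=2$, $e\le3$, $z=0$ and $c\le2$.

If $c=1$ in (C), then $Q=0$, and $T\ne0$ by (P3). We put $\Pi:=T$. If $c=2$, a linear change of $t$ gives $v=(1,0)$ and $Q(t)=t_2^2w'$. By (P4), $w'$ and $w'':=T(v)$ are linearly independent. We put $\Pi(t):=t_2^2w'+t_1^3w''$.

In both cases $\varphi=\Pi+o(|\Pi|)$. For $c=2$ this holds because $t_1^2t_2$, $t_1t_2^2$, $t_2^3$ and $|t|^4$ are all $o(t_2^2+|t_1|^3)$. The image of $\Pi$ is a line or a half-plane. It lies in $\Omega$: evaluate $G/\delta$ at $\eta=0$ and $\delta^{1/3}t$, or $(\delta^{1/3}t_1,\delta^{1/2}t_2)$ respectively, and let $\delta\downarrow0$. By Lemma 3.1 we can choose $y\in M$ with $y\cdot\Pi\ge0$. Thus $y\cdot\varphi\ge-o(|\varphi|)$.

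Now let $w\in\Omega$, with $x_j=(\eta_j,t_j)$ and $\delta_j$ as in (7). We must show that $y\cdot w\ge0$, and we may pass freely to subsequences. Put $\rho_j:=|G_S(x_j)|$ and $m_j:=\max\{\rho_j,\delta_j\}$. By (5), the estimate

$$y\cdot G(x_j)\ge-o(m_j)\tag{8}$$

holds in (A) and (C). It also holds in (B) if $|t_j|^2=O(m_j)$. So it is enough to treat two cases: (8) holds, or we are in (B) with $m_j=o(|t_j|^2)$.

*Step 2: (8) holds.* If $\rho_j=O(\delta_j)$, then (7) and (8) give $y\cdot w\ge0$. Otherwise we may assume that $\delta_j=o(\rho_j)$ and $G_S(x_j)/\rho_j\to\omega\ne0$. By (7), $\omega\le0$. Hence $y^0\cdot\omega<0$, while (8) gives $y\cdot\omega=0$. This excludes (A).

Whenever $\omega_a<0$ we have $G_a(x_j)/\delta_j\to-\infty$. Therefore the whole line $w+\mathbb R\omega$ lies in $\Omega$. Lemma 3.1 provides $y'\in M$ with $y'\cdot\omega=0$ and $y'\cdot w\ge0$. It remains to show that $y'=y$.

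If $r=2$, this is clear, since $\omega$ defines a nonzero functional on $W$. Otherwise $r=3$, $c=1$, $s=3$, and we are in (B), so $Q(t)=t^2q$ with $q\ne0$. By (5) we may assume that $t_j^2/\rho_j$ has a finite limit $\tau$, and then

$$y''\cdot\omega=\tau\,y''\cdot q\qquad\text{for all }y''\in W.$$

Taking $y''=y^0$ shows that $\tau\ne0$. Hence $y\cdot q=y'\cdot q=0$.

Suppose that $y'\ne y$. Pick $a$ with $\omega_a<0$, so that $y_a=y'_a=0$, and let $S':=S\setminus\{a\}$. Since $y^0_a>0$, we have $V_{S'}=V$ and $\dim W_{S'}=2$. Thus $W_{S'}$ is spanned by $y$ and $y'$, whose Hessians vanish on $V$. The reduced map of $S'$ therefore has $r=2$, $c=1$ and zero quadratic part. Then (P1) gives $s\ge4$, a contradiction.

*Step 3: situation (B) with $m_j=o(|t_j|^2)$.* Assume that $t_j/|t_j|\to v$. By (5), both $\eta_j$ and $\varphi(t_j)$ are $o(|t_j|^2)$, so $Q(v)=0$. Since $\nabla Q(v)\ne0$, we must have $c\ge2$, and case (II) holds.

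The nonnegative form $y\cdot Q$ vanishes at $v$, so its gradient vanishes there too. Hence $\nabla Q(v)$ has rank one. Choose $d$ with $\zeta:=\nabla Q(v)d\ne0$; then $y\cdot\zeta=0$. For $\tau\in\mathbb R$ put

$$x_j':=\big(\eta_j,\ t_j+\tau\delta_j\,d/|t_j|\big).$$

The displacement is $o(|t_j|)$, and $\partial_tG_R(\eta,t)=\nabla Q(t)+O(|\eta|+|t|^2)$. So $\partial_tG_R=|t_j|(\nabla Q(v)+o(1))$ on the segment from $x_j$ to $x_j'$. It follows that

$$G_S(x_j')=G_S(x_j)+\tau\delta_j\zeta+o(\delta_j).$$

If $Z$ is nonempty, then $Z=\{a\}$ and $e\le1$, so $v_c\ne0$ by (P2). Since $G_a$ is the last $t$-coordinate, (7) forces $v_c<0$. Hence $G_a(x_j')/\delta_j\to-\infty$.

Thus in all cases $w+\mathbb R\zeta\subseteq\Omega$. Lemma 3.1 provides $y'\in M$ with $y'\cdot\zeta=0$ and $y'\cdot w\ge0$. As $\zeta\in\mathbb R^R$ defines a nonzero functional on the plane $W$, we conclude that $y'=y$. □

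## 4 Sharpness of the thresholds

We need counterexamples that cannot be perturbed away. The following criterion provides them.

**Lemma 4.1** *Let $\bar x$ be stationary, and take a reduction for $S$ in which $t$ consists of coordinate functions. Suppose that*

*(i) the restriction of $\Phi:=\partial_tG_R$ to the face through $\bar x$ is a submersion into $\mathbb R^{r\times c}$ at $\bar x$;*

*(ii) $\max_{y\in M}H(y,v)>0$ for every nonzero $v\in C$.*

*Then every $\tilde f$ sufficiently close to $f$ in the $C^2$ norm on a compact neighbourhood of $\bar x$ has a strict local vector minimum point $\tilde x$ with $\dim M(\tilde x)=\dim M(\bar x)$ and $\kappa(\tilde x)\ge\kappa(\bar x)$.*

**Proof.** Condition (ii) implies strict minimality. Indeed, a sequence of feasible points different from $\bar x$, tending to $\bar x$ and satisfying $f\le f(\bar x)$, has a limit direction $v\in C$. Along the sequence $y\cdot G\le0$, so $H(y,v)\le0$ for all $y\in M$.

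It suffices to consider a sequence $f^j\to f$ in $C^2$. The corresponding maps $\Phi^j$ converge to $\Phi$ in $C^1$ near $\bar x$, and $\Phi(\bar x)=0$. By (i) and the inverse function theorem, they have zeros $x_j\to\bar x$ in the same face. At $x_j$ the perturbed gradients indexed by $S$ have rank $|B|$. Hence the associated spaces $W_j$ and $V_j$ have dimensions $r$ and $c$, and converge to $W$ and $V$.

Approximating $y^0$ in $W_j$ and $v^0$ in $V_j$ shows that $x_j$ is stationary for large $j$, with the same set $S$. So its sets $M_j$ and $C_j$ are given by (6), and $\dim M_j=r-1$. The elements satisfying the inequalities in (6) strictly are dense in $M$ and $C$. Consequently, every element of $M$ or $C$ is a limit of elements of $M_j$ or $C_j$. Conversely, the sets $M_j$ are uniformly bounded by $(LICQ)$, and limits of elements of $M_j$ or $C_j$ belong to $M$ or $C$.

It follows by compactness that (ii) holds at $x_j$ for large $j$. Finally, if $k$ multipliers suffice in (2) at infinitely many $x_j$, then their limits along a subsequence suffice at $\bar x$. □

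**Example 4.1** Let $\bar x$ lie on a face of $X$ of dimension $s$, with $4\le s\le2\ell-8$. Put $c:=\lfloor s/2\rfloor$ and $b:=\lceil s/2\rceil$, so that $2\le c\le b\le\ell-4$. Take coordinates $(t,\xi,\sigma)\in\mathbb R^c\times\mathbb R^b\times\mathbb R^{I(\bar x)}$ centred at $\bar x$, with $\sigma_i=-g_i$. Let $L:=\sum_k\xi_k+\sum_i\sigma_i$ and

$$q_1(t):=t_1^2+2t_1t_2-2t_2^2+\sum_{k\ge3}t_k^2,\qquad q_2(t):=-2t_1^2+2t_1t_2+t_2^2+\sum_{k\ge3}t_k^2.$$

Define near $\bar x$

$$f_1:=L+q_1(t),\qquad f_2:=L+q_2(t)+\sum_{k\le c}\xi_kt_k,\qquad f_{2+k}:=-\xi_k\quad(1\le k\le b),$$

$$f_{b+3}:=-t_1,\qquad f_k:=-t_2\quad(b+4\le k\le\ell),$$

and extend these functions smoothly to $\mathbb R^n$.

The multipliers satisfy $\theta_{2+k}=\lambda_i=\theta_1+\theta_2$ for $1\le k\le b$ and $i\in I(\bar x)$, and $\theta_k=0$ for $k\ge b+3$. The critical cone is $\{\xi=0,\ \sigma=0,\ t_1\ge0,\ t_2\ge0\}$, and on it $H(y,t)=2(\theta_1q_1+\theta_2q_2)(t)$. With $R=\{1,2\}$,

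$$\Phi=\big(\nabla q_1(t),\ \nabla q_2(t)+(\xi_1,\dots,\xi_c)\big).$$

This is a submersion, since $q_1$ is nondegenerate. For $t\ne0$ we have $q_1(t)>0$ if $t_1\ge t_2\ge0$, and $q_2(t)>0$ if $t_2\ge t_1\ge0$. So Lemma 4.1 applies.

The critical directions $v=(5,1,0,\dots,0)$ and $v'=(1,5,0,\dots,0)$ satisfy $q_i(v)+q_i(v')=-6$ for $i=1,2$. Hence no multiplier is fixed, and $\kappa(\bar x)=2$. The smallest instance is an unconstrained program with six objectives and four variables.

The next example is built on rotated indefinite forms, as are the scalar counterexamples in [2, 3].

**Example 4.2** Let $\ell\ge7$, $m\ge3$ and $b:=\ell-3\ge4$. Take $X:=\mathbb R^2\times\mathbb R^b\times\mathbb R^m_+$, with variables $(t,\xi,\sigma)$ and constraints $g_i=-\sigma_i$.

Write a regular $m$-gon inscribed in the unit circle as $\Delta=\{o\in\mathbb R^2: a_i(o)\ge0,\ 1\le i\le m\}$, with $a_i$ affine. Let $o_1,o_2,o_3$ be the vertices of a triangle containing the closed unit disc in its interior. Choose $\rho$ with $\cos\frac\pi{m-1}<\rho<\cos\frac\pi m$, and put

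$$q_o(t):=o\cdot(t_1^2-t_2^2,\ 2t_1t_2)-\rho|t|^2.$$

With $\psi_1:=0$, $\psi_2:=\xi_1t_1+\xi_2t_2$ and $\psi_3:=\xi_3t_1+\xi_4t_2$, define

$$f_k:=\sum_{j=1}^b\xi_j+\sum_{i=1}^ma_i(o_k)\sigma_i+q_{o_k}(t)+\psi_k\quad(k=1,2,3),\qquad f_{3+j}:=-\xi_j\quad(1\le j\le b).$$

Up to a positive factor, the multipliers at the origin correspond to the points $o\in\Delta$. Here $(\theta_1,\theta_2,\theta_3)$ are the barycentric coordinates of $o$, while $\theta_{3+j}=1$ and $\lambda_i=a_i(o)$. The critical cone is the $t$-plane, and there $H(y,t)$ is a positive multiple of $q_o(t)$. With $R=\{1,2,3\}$,

$$\Phi=\big(\nabla q_{o_1}(t),\ \nabla q_{o_2}(t)+(\xi_1,\xi_2),\ \nabla q_{o_3}(t)+(\xi_3,\xi_4)\big).$$

This is a submersion, since the eigenvalues $\pm|o_1|-\rho$ of $q_{o_1}$ are nonzero.

As $t$ runs over the unit circle, so does $\omega:=(t_1^2-t_2^2,2t_1t_2)$. We have $\max_{o\in\Delta}o\cdot\omega\ge\cos\frac\pi m>\rho$, so Lemma 4.1 applies. A single $o\in\Delta$ satisfies $o\cdot\omega\ge\rho$ only on an arc of length at most $2\arccos\rho<\frac{2\pi}{m-1}$. Hence $m-1$ multipliers do not suffice, and $\kappa(0)=m$.

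**Proof of Theorems 1.1 and 1.2.** Statement (a) implies (b) by Theorem 2.2, and (c) by Theorem 3.1. If (a) fails, Example 4.1 and Lemma 4.1 give an open set of objectives having a strict local vector minimum point without a fixed multiplier. By Lemma 3.2(ii), this point is not smoothly scalarizable. The open set contains all sufficiently small polynomial perturbations of the example, of any given degree, so (b) and (c) fail.

The upper bounds in Theorem 1.2 are given by Theorem 2.2. The lower bounds follow from Lemma 4.1 with Examples 4.1 and 4.2. □

**Remark 4.1** Uniqueness of multipliers is lost well before these thresholds. On $X=\mathbb R^2$ take $f=(\xi+t^2,\ \xi+t^2+\xi t,\ -\xi)$. At the origin $M$ is a segment and $\Phi=(2t,\,2t+\xi)$, so Lemma 4.1 applies. Every nearby problem therefore has a local vector minimum point with a segment of multipliers, where $(SMFRC)$ fails and the second order theorem of [7] does not apply. Theorem 1.1 still provides, generically, a fixed multiplier and a smooth scalarization at that point.

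## References

[1] R. Andreani, G. Haeser, M. da Rosa, T.P. Silveira, Directional rank conditions and multiplier-independent second-order optimality in nonlinear programming, arXiv:2612.11373, 2026.

[2] M. Anitescu, Degenerate nonlinear programming with a quadratic growth condition, SIAM Journal on Optimization 10 (2000) 1116-1135.

[3] A.V. Arutyunov, Perturbations of extremal problems with constraints and necessary optimality conditions, Journal of Soviet Mathematics 54 (1991) 1342-1400.

[4] A. Baccari, A. Trad, On the classical necessary second-order optimality conditions in the presence of equality and inequality constraints, SIAM Journal on Optimization 15 (2004) 394-408.

[5] R. Behling, G. Haeser, A. Ramos, D.S. Viana, On a conjecture in second-order optimality conditions, Journal of Optimization Theory and Applications 176 (2018) 625-633.

[6] G. Bigi, M. Castellani, Second order optimality conditions for differentiable multiobjective problems, RAIRO Operations Research 34 (2000) 411-426.

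[7] G. Bigi, M. Castellani, Uniqueness of KKT multipliers in multiobjective programming, Technical Report TR-00-15, Dipartimento di Informatica, Università di Pisa, 2000.

[8] J.H. van Geldrop, A note on local Pareto optima, Journal of Mathematical Economics 7 (1980) 51-54.

[9] N. Hamada, K. Hayano, S. Ichiki, Y. Kabata, H. Teramoto, Topology of Pareto sets of strongly convex problems, SIAM Journal on Optimization 30 (2020) 2659-2686.

[10] M.W. Hirsch, Differential topology, Springer, New York, 1976.

[11] J. Kyparisis, On uniqueness of Kuhn-Tucker multipliers in nonlinear programming, Mathematical Programming 32 (1985) 242-246.

[12] D. Li, Convexification of a noninferior frontier, Journal of Optimization Theory and Applications 88 (1996) 177-196.

[13] O.L. Mangasarian, Nonlinear programming, McGraw-Hill, New York, 1969.

[14] W.F. Mascarenhas, A simple canonical form for nonlinear programming problems and its use, Journal of Optimization Theory and Applications 181 (2019) 456-469.

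[15] F. Neussel, O. Stein, On supportedness-promoting image space transformations in multiobjective optimization, Optimization (2026), doi:10.1080/02331934.2026.2680422.

[16] R.T. Rockafellar, R.J.-B. Wets, Variational analysis, Springer, Berlin, 1998.

[17] S. Smale, Global analysis and economics I: Pareto optimum and a generalization of Morse theory, in: Dynamical Systems, Academic Press, New York, 1973, 531-544.

[18] J.E. Spingarn, R.T. Rockafellar, The generic nature of optimality conditions in nonlinear programming, Mathematics of Operations Research 4 (1979) 425-430.

[19] Y.-H. Wan, On local Pareto optima, Journal of Mathematical Economics 2 (1975) 35-42.

[20] Y.-H. Wan, On the algebraic criteria for local Pareto optima II, Transactions of the American Mathematical Society 245 (1978) 385-397.

[21] Y. Yuan, On a subproblem of trust region algorithms for constrained optimization, Mathematical Programming 47 (1990) 53-63.
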